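\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,fullpage,natbib}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal G}

\begin{document}

\title{\bf Minimax Rank-based Tests for High Dimensional Mean Problems with Unknown Normal Scale Mixture Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Combinations of max-type and sum-type Wilcoxon tests are meant to cope with unknown sparsity and unknown heavy tails. We determine how much power is attainable in the one sample problem with $n$ observations, when the $p$ coordinates are independent and each has its own unknown normal scale mixture as error law. Suppose that at least $s\le p/2$ coordinates are shifted by squared Hellinger distance at least $\lambda/n$, and put $\eps=\sqrt p/s$. For given $s$, up to constants and a trivial cap at $n$, the smallest detectable $\lambda$ is $\log\{1+(n\eps^5)^{1/8}+\eps^{1/2}\}$ for signed-rank tests and $\log\{1+(n\eps^5)^{1/6}+\eps^{1/2}\}$ for arbitrary tests. With known error laws, $\lambda$ of order $\eps$ suffices. Thus unknown error laws cost a polynomial factor under dense alternatives, and ranks lose a further unbounded factor exactly when $n^{1/5}\sqrt p\ll s\ll n\sqrt p$. The Wilcoxon tests can miss the optimal rank rate by a polynomial factor.
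\end{abstract}

\noindent{\it Keywords:} High dimensional test, Minimax lower bound, Normal scale mixture, Rank-based test.

\section{Introduction}

Tests for a high dimensional mean are usually of sum type, for dense alternatives, or of max type, for sparse ones \citep{cai}. \cite{feng} combined the two types. To allow heavy tails, \cite{ouyang} summed the squares of coordinatewise Wilcoxon statistics, and \cite{zf} added a max-type Wilcoxon test and a Cauchy combination. These tests need no knowledge of the marginal error laws. Their signal conditions have the same form as for normal data, but the constants depend on those laws. It is therefore natural to ask how far the conditions can be improved uniformly over the error laws, by other rank statistics or by any method.

For normal errors the minimax rates are known \citep{baraud,cct}, also with unequal known variances \citep{chhor}. \cite{gi} and \cite{kg} treated sparse collections of smooth signals in Gaussian noise. For unknown errors, the closest results concern a single coordinate. \cite{stone} showed that a fixed unknown symmetric density costs nothing asymptotically. \cite{cv25} took the Hellinger distance between shifts as the finite sample benchmark. They attained it up to logarithms for mixtures of boundedly many symmetric log-concave densities, and showed that this is impossible for general symmetric unimodal densities; see also \cite{wg}. Normal errors with unknown unequal variances were studied by \cite{ly} and \cite{cv24}, and through scale mixtures by \cite{hss}. None of these one dimensional results covers many coordinates whose shifts are individually undetectable.

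We consider normal scale mixtures. This class contains the normal, Student, Laplace and logistic laws \citep{am}, and hence both marginal laws in the simulations of \cite{zf}. For independent coordinates we find the minimax rate for signed-rank tests and for all tests, up to constants, for all $n\ge2$ and $1\le s\le p/2$. To our knowledge neither rate was known. There are three consequences. The change from a logarithmic to a polynomial rate occurs at $s=n^{1/5}\sqrt p$, instead of the usual $s=\sqrt p$. Beyond that point, not knowing the error laws costs a factor of order at least $n^{1/5}$. Finally, the gaps between absolute values carry information that no signed-rank test can recover.

Our statistics build on the runs test of \cite{mcw}, the multiscale signed-rank tests of \cite{duembgen}, and the cumulative sign tests of \cite{acw}. Capturing a Hellinger distance by sign imbalances on intervals is an idea of \cite{cv25}. The lower bounds use the second moment method \citep{is} and two-component mixtures, as in \cite{ly}. One of them hides rare coincidences among frequent ones, in the spirit of \cite{batu}.

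Section 2 gives the tests and the main theorems. Section 3 compares them with the Wilcoxon tests, and Section 4 concludes. All proofs are in the Appendix.

\section{High dimensional mean test}

We observe independent, identically distributed vectors $\bm X_i=\bm\mu+\bm e_i\in\mathbb R^p$, $1\le i\le n$, and test
\[
H_0:\bm\mu=0\quad\text{versus}\quad H_1:\bm\mu\ne0 .
\]
Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density and $\phi=\phi_1$. Let $\cG$ be the set of densities $\int\phi_\sigma\,d\Pi(\sigma)$, where $\Pi$ is any probability measure on $(0,\infty)$. No moments are required, so $\mu_j$ is a centre of symmetry. Except in Theorem \ref{thm:max}, we assume the following.

\begin{assumption}\label{as}
The coordinates of $\bm e_i$ are independent, with densities $f_1,\dots,f_p\in\cG$. Moreover $n\ge2$ and $1\le s\le p/2$.
\end{assumption}

The signal in coordinate $j$ is measured by
\[
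\lambda_j=nH^2(f_j,\mu_j),\qquad H^2(f,\mu)=\int\big\{\sqrt{f(x-\mu)}-\sqrt{f(x)}\big\}^2dx .
\]
This quantity is scale free. For a fixed density with finite Fisher information and small shifts, it is of order $n\mu_j^2$. Let $\Theta_0$ be the set of laws with $\bm\mu=0$. Let $\Theta(s,\lambda)$ be the set of laws with $\lambda_j\ge\lambda$ for at least $s$ indices $j$, the other shifts being arbitrary. The risk of a test $\psi$ is
\[
\sup_{\Theta_0}E\psi+\sup_{\Theta(s,\lambda)}E(1-\psi).
\]
For $\lambda\ge2n$ the alternative is empty and the second term is read as zero. Put $\eps=\sqrt p/s$ and
\begin{equation}\label{rates}
\rho_R(\eps)=\log\{1+(n\eps^5)^{1/8}+\eps^{1/2}\},\qquad
\rho_A(\eps)=\log\{1+(n\eps^5)^{1/6}+\eps^{1/2}\}.
\end{equation}
Throughout, $\eta\in(0,1)$ is fixed, and $c_\eta,C_\eta>0$ depend on $\eta$ only.

\subsection{Rank-based tests}

In a given coordinate, let $Z_1<\dots<Z_n$ be the ordered absolute values, and let $S_k$ be the sign of the observation with absolute value $Z_k$. Write $S=(S_1,\dots,S_n)^\top$, or $S^{(j)}$ to specify the coordinate. A test is \emph{rank-based} if it uses only the coordinatewise signed ranks. The Wilcoxon statistic is an affine function of $\sum_k kS_k$.

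We use two kinds of statistic. Let $B$ be a large constant depending on $\eta$. Take $\kappa=1$ for now; larger values will serve for unknown $s$.

For a symmetric matrix $a$ with nonnegative entries and zero diagonal, the \emph{quadratic test} rejects if
\begin{equation}\label{quad}
\sum_{j=1}^pS^{(j)\top}aS^{(j)}>(B\kappa v)^{1/2},\qquad v=\sum_{j=1}^p\|a\|_F^2 .
\end{equation}
We allow $a$ to depend on the absolute values in coordinate $j$.

For an integer $M\le n$ and a power of two $K$, define, for $1\le l\le M$,
\[
W_l(S)=\sum_{i=0}^{\log_2K}2^{-i}\Big(\sum_{k:\,|k-l|<2^i}S_k\Big)^2,\qquad
R_l(S)=\sum_{\substack{k<k'\\|k-l|,\,|k'-l|<K}}S_kS_{k'} .
\]
Let $\xi=48\log\{2BK^5(1+\eps^2M)\}$, and let $\gamma_l$ be the probability that $W_l(S)>\xi$ for independent fair signs. The \emph{scan test} rejects if
\begin{equation}\label{scan}
\sum_{j=1}^p\sum_{l=1}^M\Big[1\{W_l(S^{(j)})>\xi\}-\gamma_l+\gamma_lR_l(S^{(j)})\Big]>\frac s{20}.
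\end{equation}
The term containing $R_l$ prevents weakly shifted coordinates from lowering the mean.

If $\eps>n^{-1/10}$, let $\psi_R$ be the scan test with $M=n$ and $K=2^{\lceil\log_2n\rceil}$. If $\eps\le n^{-1/10}$, put
\[
M=\min\big\{n,\lceil B^2(1+\sqrt{n\eps})\rceil\big\},\qquad
\nu_*=1+(\eps^2M)^3,\qquad K=2^{\lceil\log_2(B\nu_*)\rceil}.
\]
In this case $\psi_R$ rejects if the scan test rejects, or if (\ref{quad}) holds for one of the matrices with off-diagonal entries
\[
a^{(1)}_{kl}=\frac1n,\quad a^{(2)}_{kl}=1\{k+l=3\},\quad a^{(3)}_{kl}=\frac1{\max(k,l)},\quad
a^{(4)}_{kl}=\frac{1\{k,l\le M\}}{(\nu_*+|k-l|)^{2/3}} .
\]

\begin{thm}\label{thm:rank}
Under Assumption \ref{as}, the following hold.
\begin{itemize}
\item[(i)] If $\lambda\le c_\eta\min\{\rho_R(\eps),n\}$, every rank-based test has risk at least $1-\eta$.
\item[(ii)] If $\lambda\ge C_\eta\rho_R(\eps)$, then $\psi_R$ has risk at most $\eta$.
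\item[(iii)] One rank-based test, not depending on $s$, has risk at most $\eta$ for every $s$ and every $\lambda\ge C_\eta\rho_R(\eps\sqrt{\log_2p})$.
\end{itemize}
\end{thm}

The statistics $W_l$ also give a max-type test that needs no condition on the dependence.

\begin{thm}\label{thm:max}
Let $n\ge2$, and let the coordinates of $\bm e_i$ have continuous symmetric laws and arbitrary dependence. With $K=2^{\lceil\log_2n\rceil}$, reject if
\[
\max_{j\le p}\max_{l\le n}W_l(S^{(j)})>48\log(8n^2p/\eta).
\]
The level is at most $\eta/2$. The power is at least $1-\eta/2$ if some coordinate has $f_j\in\cG$ and $\lambda_j\ge C_\eta\log(np)$.
\end{thm}

\subsection{Arbitrary tests}

A narrow mixture component occasionally produces two nearly equal observations. Ranks show that these are adjacent, but not how close they are. To use this information, let $a^{(5)}$ be the symmetric matrix whose only nonzero entries above the diagonal are
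\[
a^{(5)}_{k,k+1}=\{\rho_A(\eps)+t_k\}^{-2/3},\qquad t_k=k(1-Z_k/Z_{k+1}),\qquad k<M .
\]
Let $\psi_A$ be $\psi_R$ with $a^{(5)}$ added to the list of matrices.

\begin{thm}\label{thm:all}
Under Assumption \ref{as}, the following hold.
\begin{itemize}
\item[(i)] If $\lambda\le c_\eta\min\{\rho_A(\eps),n\}$, every test has risk at least $1-\eta$.
\item[(ii)] If $\lambda\ge C_\eta\rho_A(\eps)$, then $\psi_A$ has risk at most $\eta$.
\item[(iii)] One test, not depending on $s$, has risk at most $\eta$ for every $s$ and every $\lambda\ge C_\eta\rho_A(\eps\sqrt{\log_2p})$.
\end{itemize}
\end{thm}

The lower bounds hold in any larger model, including those that allow weak dependence. Taking $s=1$ shows that Theorem \ref{thm:max} has the optimal order when $p\ge2$ and $\log p\le n$. The level bounds for $\psi_R$ and $\psi_A$ use only independence, continuity and symmetry of the coordinates.

By (\ref{rates}), $\rho_R/\rho_A\to\infty$ if and only if $n\eps^5\to0$ and $n\eps\to\infty$. For $\eps\le n^{-1/5}$ we also have
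\[
\rho_A(\eps)/\eps\asymp(n/\eps)^{1/6}+\eps^{-1/2}\ge n^{1/5}.
\]
The next theorem shows that this factor is exactly the cost of not knowing the densities.

\begin{thm}\label{thm:known}
Under Assumption \ref{as}, suppose that $f_1,\dots,f_p$ are known, so that only $\bm\mu$ varies in the risk. If $\lambda\ge C_\eta\eps$, some test has risk at most $\eta$. If all $f_j=\phi$ and $\lambda\le c_\eta\min\{\log(1+\eps),n\}$, every test has risk at least $1-\eta$.
\end{thm}

The last assertion is classical \citep{baraud} and is included for comparison.

\section{Comparison with the Wilcoxon tests}

Let $V_j=\sum_kkS^{(j)}_k/(\sum_kk^2)^{1/2}$. For independent coordinates, the one sample statistics of \cite{zf} are
\[
T_{sum}=\frac{\sum_j(V_j^2-1)}{\{p\,{\rm Var}_{H_0}(V_1^2)\}^{1/2}},\qquad
T_{max}=\max_jV_j^2-2\log p+\log\log p .
\]

\begin{thm}\label{thm:wil}
Let $n,p\to\infty$, $\lambda\ge\log p$ and $\lambda^4=o(n^3\min\{\eps,1/\log p\})$. There are laws in $\Theta(s,\lambda)$ under which $(T_{sum},T_{max})$ can be coupled with its null version so that the difference is $o_P(1)$.
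\end{thm}

Hence, whenever their joint null limit holds, the sum-type test, the max-type test and their Cauchy combination have asymptotic power equal to their level against these laws. The densities vary with $n$, so there is no conflict with consistency at a fixed density. Table \ref{tab} gives four instances.

\begin{table}[ht]
\centering
\caption{Worst-case order of the signal $\lambda$ needed for detection. The first three rows are exact, and the last is a lower bound.}\label{tab}
\medskip
\begin{tabular}{l|c|ccc}
\hline\hline
 & $s=1$ & \multicolumn{3}{c}{$s\asymp p$}\\
 & $p=n$ & $p\asymp n^{1/2}$ & $p=n$ & $p=n^2$\\ \hline
Known densities & $\log n$ & $n^{-1/4}$ & $n^{-1/2}$ & $n^{-1}$\\
Best test & $\log n$ & $n^{-1/24}$ & $n^{-1/4}$ & $n^{-1/2}$\\
Best rank-based test & $\log n$ & $n^{-1/32}$ & $n^{-3/16}$ & $n^{-1/2}$\\
Wilcoxon tests & $n^{3/4}(\log n)^{-1/4}$ & $n^{11/16}$ & $n^{5/8}$ & $n^{1/2}$\\
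\hline\hline
\end{tabular}
\end{table}

\section{Conclusion}

For independent normal scale mixture errors, the worst-case signal requirement of the Wilcoxon tests can be lowered to $\rho_R$ by other rank statistics, to $\rho_A$ by using spacings, and no further. The tests here are built to attain rates, and their constants have not been tuned for practice. We have not settled the dense rate under dependence, the two sample problem, or how much of the factor $\sqrt{\log_2p}$ is needed when $s$ is unknown.

\section*{Appendix}

The letters $c,C$ denote positive absolute constants that may change from line to line. Other dependence is shown by subscripts. We write $y=n\eps^5$.

\subsection*{Appendix A: Proof of Theorems \ref{thm:rank} (i) and \ref{thm:all} (i)}

We first reduce the problem to one coordinate.

\begin{lemma}\label{red}
There is $c_0=c_0(\eta)>0$ with the following property. Let $P_0$ be a mixture of laws $f^{\otimes n}$, and $P_1$ a mixture of laws $f(\cdot-\mu)^{\otimes n}$, with $f\in\cG$. Suppose that $nH^2(f,\mu)\ge\lambda$ has prior probability at least $1-\eta/8$ in $P_1$. If $\chi^2(P_1',P_0)\le c_0\eps^2$ for some $P_1'$ within total variation distance $\eta/(2p)$ of $P_1$, then every test has risk at least $1-\eta$. For rank-based tests it suffices to bound the divergence between the laws of $S$.
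\end{lemma}

\begin{proof}
Put $A=32/\eta$ and $\omega=\min(1,As/p)$. Draw the coordinates independently from $(1-\omega)P_0+\omega P_1$. Fewer than $s$ of them have $\lambda_j\ge\lambda$ with probability at most $\eta/4$. For $\omega<1$ this is Chebyshev's inequality. For $\omega=1$ it is Markov's inequality, since $s\le p/2$.

Replacing $P_1$ by $P_1'$ changes the joint law by at most $\eta/2$ in total variation. Its divergence from $P_0^{\otimes p}$ is then at most $(1+\omega^2c_0\eps^2)^p-1\le e^{A^2c_0}-1$. For small $c_0$ the total variation distance is therefore at most $\eta/4$.

Finally, the assignment of ranks to observations in each coordinate is uniform and independent of $S$. So the vectors $S^{(j)}$ are sufficient for the signed ranks.
\end{proof}

Let $f_{w,\sigma}=(1-w)\phi+w\phi_\sigma$. Then
\begin{equation}\label{hell}
H^2(f_{w,\sigma},\mu)\ge w/200\qquad\text{if }\sigma\le w\le1/2,\ |\mu|\ge\sigma .
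\end{equation}
Indeed, $(-\sigma,\sigma)$ has probability at most $2w$ before the shift, and the shift lowers this probability by at least $w/5$. Thus $H^2\ge(w/5)^2/(8w)$.

\subsubsection*{Proof of Theorem \ref{thm:all} (i)}

\emph{Step 1: normal errors.} Take $P_0=\phi^{\otimes n}$. In $P_1$ take $f=\phi$ and $\mu=\pm\mu_0$ with equal probabilities, where $n\mu_0^2=c_\eta\min\{\log(1+\eps),n\}$. For small $c_\eta$ we have $\chi^2=\cosh(n\mu_0^2)-1\le c_0\eps^2$ and $H^2=2(1-e^{-\mu_0^2/8})\ge\mu_0^2/5$. This gives the lower bound $c_\eta\min\{\log(1+\eps),n\}$, even for known densities.

\emph{Step 2: a narrow component at a random location.} Let $\eps\le1$ and $f=f_{w,w}$ with $w\le1/2$. Draw $\mu\sim N(0,\tau^2)$, where $n\tau^2=c_1\eps$ and $c_1$ is small. Put $\ell=nw$ and $m_0=n\tau=(c_1n\eps)^{1/2}$. For the null take $P_0=f_0^{\otimes n}$, where $f_0=f*\phi_\tau\in\cG$.

Let $r_\mu=f(\cdot-\mu)/f_0-1$. The likelihood ratio $E_\mu\prod_i\{1+r_\mu(X_i)\}$ has the orthogonal expansion $1+\sum_{k\ge2}L_k$, where
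\[
L_k=\sum_{|A|=k}E_\mu\prod_{i\in A}r_\mu(X_i).
\]
The term $k=1$ vanishes by the choice of $f_0$. We claim that
\begin{equation}\label{Lk}
E_0L_k^2\le(Cn\tau^2)^k+\frac{\ell}{m_0}\frac{(C\ell)^k}{k!},\qquad 2\le k\le n .
\end{equation}
Put $f_*=\phi_{\sqrt{1+\tau^2}}$, so that $f_0\ge f_*/2$, and let $\mu'$ be an independent copy of $\mu$. Then
\[
E_0L_k^2=\binom nk\int\frac{[E_\mu\{f(\cdot-\mu)-f_0\}^{\otimes k}]^2}{f_0^{\otimes k}}
\le\binom nk2^kE\,\bar G(\mu,\mu')^k .
\]
Here $\bar G$ is $G(\mu,\mu')=\int f(x-\mu)f(x-\mu')/f_*(x)\,dx$ centred in each argument. Hence $\|\bar G\|_k\le4\|G-t\|_k$ for every constant $t$. With $G_{a,b}=\int\phi_a(x-\mu)\phi_b(x-\mu')/f_*(x)\,dx$,
\[
G=(1-w)^2G_{1,1}+w(1-w)(G_{1,w}+G_{w,1})+w^2G_{w,w}.
\]
For $b\le1$ and $X\sim N(\mu',b^2)$,
\[
G_{1,b}=\sqrt{1+\tau^2}\;E_X\exp\Big\{\mu X-\frac{\mu^2}2-\frac{\tau^2X^2}{2(1+\tau^2)}\Big\}.
\]
Drop the last term for an upper bound, and use Jensen's inequality for a lower bound. This gives $|\log G_{1,b}|\le\tau^2+\mu^2+\mu'^2=\tau^2Y$, where $Y-1\sim\chi^2_2$. As $k\tau^2\le c_1$,
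\[
\|G_{1,b}-1\|_k\le\tau^2\|Y\|_{2k}\|e^{\tau^2Y}\|_{2k}\le Ck\tau^2 .
\]
Next, $1/f_*(x)\le Ce^{x^2/2}$ gives $G_{w,w}\le C\phi_{\sqrt2w}(\mu-\mu')\,e^{(\mu+\mu')^2/4}$. The two factors are independent, so $EG_{w,w}^k\le C^kw^{1-k}/\tau$. These bounds and $\binom nk\le n^k/k!$ prove (\ref{Lk}).

Summing (\ref{Lk}) gives $\chi^2(P_1,P_0)\le Cc_1^2\eps^2+C\ell^3e^{C\ell}/m_0$. Choose $\ell=c_2\log(1+y^{1/6})$ with $c_2$ small. Then $\ell^3e^{C\ell}\le Cc_2^3y^{1/2}=Cc_2^3\eps^2\sqrt{n\eps}$. Thus
\[
\chi^2(P_1,P_0)\le C(c_1^2+c_2^3c_1^{-1/2})\eps^2,\qquad P(|\mu|<w)\le\ell/m_0\le c_2c_1^{-1/2}.
\]
Choose first $c_1$ and then $c_2$ small in terms of $\eta$. Lemma \ref{red} and (\ref{hell}) give the lower bound $c_\eta\log(1+y^{1/6})$.

\emph{Step 3: masking by unshifted coordinates.} Let $\eps\le1$, $\ell=nw=c_3\sqrt\eps$, $\tau=16/\eta$ and $\sigma\le w$. Consider three laws for one coordinate:
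\begin{itemize}
\item $Q_1$: density $f_{w,\sigma}$, shifted by $\sigma\zeta$ with $\zeta\sim N(0,\tau^2)$;
\item $Q_0$: density $f_{w,\sigma\sqrt{1+\tau^2}}$, unshifted;
\item $Q_*$: the mixture of $\phi$, with weight $1-1/n$, and the Cauchy density of scale $\sigma$, with weight $1/n$, unshifted.
\end{itemize}
All three densities lie in $\cG$. Put $P_i=(1-\eta/16)Q_i+(\eta/16)Q_*$. By (\ref{hell}), $nH^2\ge\ell/200$ with prior probability at least $1-\eta/8$ in $P_1$. Define $Q_1'$, and from it $P_1'$, by leaving the $\phi$ component unshifted. For small enough $\sigma$, $P_1'$ is within $\eta/(2p)$ of $P_1$.

The laws $Q_1',Q_0,Q_*$ are images, under one Markov kernel, of the number $k$ of narrow observations and their values divided by $\sigma$. Given $k$, let $u_k$ and $u_k^0$ be the densities of these values under $Q_1'$ and $Q_0$. They agree for $k\le1$. By Jensen's inequality,
\[
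\int u_k(x)^2\prod_{i\le k}\pi(1+x_i^2)\,dx\le E\{C(1+\zeta^2)\}^k\le(C\tau^2k)^k,
\]
and the same bound holds for $u_k^0$. The binomial probabilities satisfy $b(k;n,w)^2/b(k;n,1/n)\le4\ell^{2k}/k!$. By data processing, for small $c_3$,
\[
\chi^2(P_1',P_0)\le\frac C\eta\sum_{k\ge2}\frac{\ell^{2k}}{k!}(C\tau^2k)^k\le C_\eta\ell^4\le c_0\eps^2 .
\]
This gives the lower bound $c_\eta\sqrt\eps$.

Steps 2 and 3 prove the assertion for $\eps\le1$. For $\eps>1$, the priors that Step 2 constructs for $\eps=1$ still satisfy Lemma \ref{red}, and give $c_\eta\log(1+n^{1/6})$. Combine this with Step 1 and $\rho_A\le C\{\log n+\log(1+\eps)\}$. \qed

\subsubsection*{Proof of Theorem \ref{thm:rank} (i)}

If $y\ge1$ or $n\eps\le1$, then $\rho_R\le2\rho_A$ and the preceding proof applies. Otherwise $\eps<1$ and $\rho_R\le2y^{1/8}$. Use the priors of Step 2 with $\ell=c_2y^{1/8}\le1$. The likelihood ratio of $S$ is $1+\sum_kE_0(L_k\mid S)$. By (\ref{Lk}), the terms with $k\ge3$ have total squared norm at most $C\{(n\tau^2)^2+\ell^4/m_0\}$.

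Let $o_\mu(x)=\{r_\mu(x)-r_\mu(-x)\}/2$. The prior is symmetric, and $S$ is independent of $Z$ under $P_0$. Hence
\[
E_0(L_2\mid S)=\sum_{k<l}c_{kl}S_kS_l,\qquad c_{kl}=E_0E_\mu\,o_\mu(Z_k)o_\mu(Z_l).
\]
For $x>0$ we have $|o_\mu(x)|\le\alpha(\mu)\beta(x)+b_\mu(x)$, where
\[
\alpha(\mu)=2|\mu|e^{4\mu^2},\quad\beta(x)=xe^{x^2/16},\quad
b_\mu(x)=\frac{w\phi_w(x-|\mu|)}{2f_0(x)}\le Cwe^{\mu^2}\phi_{2w}(x-|\mu|).
\]
Note that $E_0\beta(|X|)^2\le C$ and $E_0b_\mu(|X|)\le w$. We bound the contribution of each of the three kinds of product to $\sum c_{kl}^2$. For the first two we use
\[
\sum_{k\ne l}\{E_0F(Z_k,Z_l)\}^2\le n^2E_0F(|X_1|,|X_2|)^2 .
\]
The product of two smooth terms contributes at most $C(n\tau^2)^2$.

For the mixed products, the function $E_\mu\alpha(\mu)b_\mu(x)$ is at most $Cw$ and has mean at most $Cw\tau$. They contribute at most $Cn^2w^2\tau\le C\{(n\tau^2)^2+\ell^4/m_0^2\}$.

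For the remaining product, put $c'_{kl}=E_0E_\mu b_\mu(Z_k)b_\mu(Z_l)$. Then $\sum_{k<l}c'_{kl}\le\ell^2$. Since $f_0\le1$, we have $P_0(Z_{k+1}-Z_k\le t)\le2nt$. Integrating over $\mu$ first,
\[
c'_{kl}\le\frac{Cw^2}\tau E_0\phi_{\sqrt8w}(Z_{k+1}-Z_k)\le\frac{Cnw^2}\tau=\frac{C\ell^2}{m_0}.
\]
So $\sum(c'_{kl})^2\le C\ell^4/m_0$.

Now $m_0\ge\sqrt{c_1}$ and $\ell^4=c_2^4\eps^2\sqrt{n\eps}$. The divergence between the laws of $S$ is therefore at most $C(c_1^2+c_2^4/c_1)\eps^2$. Also $P(|\mu|<w)\le c_2c_1^{-1/2}$. Lemma \ref{red} and (\ref{hell}) finish the proof. \qed

\subsection*{Appendix B: Proof of the upper bounds in Theorems \ref{thm:rank}--\ref{thm:all}}

In this appendix $1\le\kappa\le p$, and $\eps$ stands for $\sqrt{\kappa p}/s$, also in the definitions of the tests. In particular $s\eps\ge\kappa\ge1$.

Fix a coordinate. All our statistics are invariant under $S\mapsto-S$, so we may take $\mu\ge0$. For $x>0$ put
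\[
d(x)=f(x-\mu)-f(x+\mu),\quad q(x)=f(x-\mu)+f(x+\mu),\quad g=d/q,\quad Q(x)=\int_0^xq .
\]
Given $Z$, the signs are independent with means $g_k=g(Z_k)\in[0,1]$. Write $\bm g=(g_k)$. Define
\[
m=n\int_0^\infty d=nP(|e|<\mu),\qquad \delta(u)=n\int_{\{nQ\le u\}}d,\qquad\delta_i=\delta(2^i),
\]
for $0\le i\le I=\lceil\log_2n\rceil$. Finally, let $h(x)=g(x)\min(1,\mu/x)$ on $(0,4\mu]$.

The first lemma says that the signal lies either in one peak of $g$ near $\mu$ or in initial segments of the ranks.

\begin{lemma}\label{struct}
Let $f\in\cG$ and $\mu>0$.
\begin{itemize}
\item[(a)] The function $h$ is unimodal with mode $\mu$, and $nQ(4\mu)\le4m$. Every interval $J\subset(0,4\mu]$ containing $\mu$ satisfies $|J|/\mu\le8n\int_Jq/m$.
\item[(b)] $nH^2(f,\mu)\le C\big\{n\int_0^{4\mu}h^2q+\delta_0+\sum_{i=0}^I2^{-i}\delta_i^2\big\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Write $g=\tanh(L/2)$ with $L(x)=\log f(x-\mu)-\log f(x+\mu)$. On $(0,\mu)$, $L$ is increasing. The function $t\mapsto\log f(\sqrt t)$ is convex, and $-L(x)/(4\mu x)$ is its slope between $(x-\mu)^2$ and $(x+\mu)^2$. So $L(x)/x$ is nonincreasing for $x>\mu$. By concavity of $\tanh$,
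\begin{equation}\label{mono}
g(x)/x\ \text{ is nonincreasing on }(\mu,\infty).
\end{equation}
Since $f$ is symmetric and unimodal, $nQ(x)\le nP(|e|\le x)\le mx/\mu$ for $x\ge\mu$. Similarly $n\int_Jq\ge nP(0<e<|J|/2)\ge m|J|/(8\mu)$.

(b) The convolution $\sqrt f*\sqrt f$ is symmetric and unimodal, so $H^2(f,\mu)$ increases with $|\mu|$. Thus $H^2(f,\mu)\le H^2(f,2\mu)\le2\int_0^\infty g^2q$. On $(0,4\mu]$ we have $g\le4h$.

For the rest, put $x_i=2^i\mu$ and $u_i=2^im$, so that $n\int_0^{x_i}d\le\delta(u_i)$. Let $d_i,q_i,D_i$ be $n$ times the integrals of $d,q,g^2q$ over $(x_i,x_{i+1}]$. For $i\ge2$, (\ref{mono}) gives $g\le4d_{i-1}/q_{i-1}$ on this interval. Therefore
\[
D_i\le\frac{4d_{i-1}d_i}{q_{i-1}},\qquad q_{i-1}\ge2^{i-1}n\mu f(x_i-\mu),\qquad
d_i\le n\int_{x_i}^\infty d\le2n\mu f(x_i-\mu).
\]
Let $i_*$ be the first $i\ge2$ with $n\mu f(x_i-\mu)\le m/4$. For $2\le i<i_*$ we get $D_i\le64\delta(u_{i+1})^2/u_{i+1}$. For $i\ge i_*$ we use $D_i\le2^{4-i}d_{i-1}$. Since $\delta(u_{i_*})\ge m/2$,
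\[
\sum_{i\ge i_*}D_i\le2^{4-i_*}m\le64\delta(u_{i_*})^2/u_{i_*}.
\]
Hence $\sum_{i\ge2}D_i\le128\sum_i\delta(u_i)^2/u_i$. The terms with $u_i\le1$ are at most $\min(u_i,\delta_0^2/u_i)$ and sum to at most $4\delta_0$. The others sum to at most $C\sum_{i\le I}2^{-i}\delta_i^2$, because $\delta$ is nondecreasing and is constant on $[n,\infty)$.
\end{proof}

For a quadratic test, let $\Delta=\sum_j\bm g^{(j)\top}a\bm g^{(j)}$ be the mean of the statistic given all absolute values. Every term is nonnegative. Let $b$ be the largest row sum of $a$ for $a^{(1)},a^{(3)},a^{(4)}$, and let $b=0$ for $a^{(2)},a^{(5)}$.

\begin{lemma}\label{qlem}
(a) Each quadratic test has level at most $2/(B\kappa)$. Given absolute values with $\Delta\ge2(B\kappa v)^{1/2}+Bb$, it rejects with probability at least $1-C/B$.

(b) Let $s\ge B$. Suppose that each of at least $s/5$ coordinates has an interval $J$, a number $a_*>0$, and an event $F$ on $n-2$ observations with $P(F)\ge1/10$, such that the following holds. Whenever two absolute values lie in $J$ and the other observations satisfy $F$, the entry of $a$ for that pair is at least $a_*$. Put $\delta=n\int_Jd$. If $a_*\delta^2\ge\beta$ and $s\delta^2\ge B$ in these coordinates, then $\Delta\ge cs\beta$ with probability at least $1-C/B$.
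\end{lemma}

\begin{proof}
(a) The conditional variance of $S^\top aS$ is at most $2\|a\|_F^2+4\|a\bm g\|^2$. For $a^{(2)}$ and $a^{(5)}$, each row has at most two nonzero entries, so $\|a\bm g\|^2\le2\|a\|_F^2$. The other matrices satisfy $\min(a_{lk},a_{kl'})\le2a_{ll'}$ for $l\ne l'$. Thus $(a^2)_{ll'}\le4ba_{ll'}$, and $\|a\bm g\|^2\le\|a\|_F^2+4b\,\bm g^\top a\bm g$. The total conditional variance is at most $C(v+b\Delta)$, and it equals $2v$ under $H_0$. Apply Chebyshev's inequality.

(b) Let $z_i=g(|X_i|)1\{|X_i|\in J\}$ and $Y=\sum_{i\ne i'}z_iz_{i'}1_{F_{ii'}}$, where $F_{ii'}$ is $F$ for the observations other than $i,i'$. Then $\bm g^\top a\bm g\ge\beta Y/\delta^2$, $EY\ge\delta^2/20$ and $EY^2\le\delta^4+4\delta^3+2\delta^2$. Apply Chebyshev's inequality to the sum of $Y/\delta^2$ over these coordinates.
\end{proof}

Call a coordinate \emph{exposed} if there is an index $l\le M$, determined by $Z$, with $P\{W_l(S)>\xi\}\ge1-C/B$.

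\begin{lemma}\label{slem}
(a) For fair signs, $P\{W_l(S)>x\}\le2Ke^{-x/48}$.

(b) The scan test has level at most $C/(B\kappa)$. If at least $s/5$ coordinates are exposed, it rejects with probability at least $1-C/B$.

(c) For any threshold $\xi\ge2\log_2(2K)$, a coordinate is exposed in either of two cases:
\begin{itemize}
\item[1.] some interval $J\subset(0,4\mu]$ has $n\int_Jh^2q\ge2B\xi$, and with probability at least $1-C/B$ it contains at most $K$ absolute values, all of rank at most $M$;
\item[2.] $K=2^I$ and $\sum_i2^{-i}\delta_i^2\ge10B^2\xi$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Write $W_l(S)=\|AS\|^2$. The entries of $AA^\top$ are at most $2^{1-|i-i'|/2}$, so its norm is at most $12$ and its trace is at most $2\log_2(2K)$. Gaussian linearization and $\cosh t\le e^{t^2/2}$ give
\[
Ee^{W_l/48}\le\det({\rm Id}-AA^\top/24)^{-1/2}\le e^{{\rm tr}(AA^\top)/24}\le2K .
\]

(b) By (a), $\gamma_l\le\gamma:=\{BK^4(1+\eps^2M)\}^{-1}$. Condition on $Z$. Generate $S_k$ by forcing it to be $1$ with probability $g_k$, and otherwise tossing a fair coin. If at most one sign in the window is forced, the event $W_l>\xi$ has probability $\gamma_l$, since it is invariant under $S\mapsto-S$. Two or more are forced with probability at most $R_l(\bm g)$. Therefore
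\[
P(W_l>\xi\mid Z)\ge\gamma_l\{1-R_l(\bm g)\}.
\]
Thin each indicator in (\ref{scan}) by independent randomization, so that its conditional mean becomes $\min\{\gamma_l,P(W_l>\xi\mid Z)\}$. Each summand then has nonnegative conditional mean, and conditional variance at most $2\gamma+8\gamma^2K^4\le10\gamma$. It is conditionally independent of all but at most $4K$ summands. The thinned sum thus has conditional variance at most $40pKM\gamma\le40s^2/(B\kappa)$.

Under $H_0$ nothing is thinned and the mean is zero, which gives the level. In general the thinned sum exceeds $-s/20$ with probability at least $1-C/B$. In each exposed coordinate, thinning removes a nonzero indicator with probability at least $1-C/B$. By Markov's inequality, at least $s/10$ are removed with probability at least $1-C/B$. Adding them back gives (\ref{scan}).

(c) The function $\sqrt{W_l}$ is a seminorm, and $E\{W_l(S-\bm g)\mid Z\}\le\xi$. So it suffices to find $l$ with $W_l(\bm g)\ge B\xi$, with probability at least $1-C/B$.

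In case 1, put $z_k=h(Z_k)1\{Z_k\in J\}\le g_k$. By Chebyshev's inequality, $\sum z_k^2\ge B\xi$ with the required probability. The sequence $z_k$ is unimodal. Let $l$ be a mode and $z^*$ the decreasing rearrangement, padded with zeros. The window $|k-l|<2^i$ contains the $2^i$ largest values. If at most $K$ values are nonzero, then $W_l(\bm g)\ge\sum_i2^i(z^*_{2^i})^2\ge\sum_kz_k^2$.

In case 2, let $G_i=\sum_kg_k1\{nQ(Z_k)\le2^i\}$. It has mean $\delta_i$ and variance at most $2^i$. With probability at least $1-1/B$ we have $\sum2^{-i}(G_i-\delta_i)^2\le B\xi$, and then $\sum2^{-i}G_i^2\ge4B^2\xi$. Choose $t$ with $B\le2^t<2B$. For a uniform empirical distribution function $F_n$, the ratio $F_n(u)/u$ is a reverse martingale. By Doob's inequality, with probability at least $1-1/B$, every $G_i$ involves only ranks up to $2^{\min(i+t,I)}$. Then $\sum2^{-i}G_i^2\le2^{t+1}W_1(\bm g)\le4BW_1(\bm g)$.
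\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:max}}

The level follows from Lemma \ref{slem}(a) and a union bound. When $M=n$ and $K=2^I$, Lemmas \ref{struct}(b) and \ref{slem}(c), with $J=(0,4\mu]$ and $\delta_0\le1$, show that
\begin{equation}\label{exposed}
\lambda_j\ge CB^2\xi\quad\Longrightarrow\quad\text{coordinate $j$ is exposed}.
\end{equation}
Take $\xi$ to be the threshold in the theorem and $B$ large. Only marginal laws were used. \qed

\subsubsection*{Proof of parts (ii) and (iii) of Theorems \ref{thm:rank} and \ref{thm:all}}

By Lemmas \ref{qlem} and \ref{slem}, both tests have level at most $C/(B\kappa)$. We show that the type II error is at most $C/B$ once $\lambda/\rho_R$ (for $\psi_R$) or $\lambda/\rho_A$ (for $\psi_A$) exceeds a large constant depending on $B$. Part (ii) follows with $\kappa=1$. For part (iii), take $\kappa=\lfloor\log_2p\rfloor$, and reject if the test rejects for one of the $\kappa$ values $s=1,2,4,\dots$ not exceeding $p/2$. Rounding $s$ down changes the rates only by a constant.

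Since $\rho_A\le\frac43\rho_R$, the ratio $\lambda/\rho_A$ is large for both tests. If $\eps>n^{-1/10}$, then $\xi\le C_B\log\{n(1+\eps)\}\le C_B\rho_A$, and we conclude by (\ref{exposed}) and Lemma \ref{slem}(b).

Now let $\eps\le n^{-1/10}$. We have
\begin{equation}\label{facts}
\rho_A\ge c\min(1,\sqrt\eps+y^{1/6})\ge c(\sqrt\eps+\eps n^{1/10}),\qquad
\eps\sqrt M\le C_B(\eps+y^{1/4}).
\end{equation}
We may assume $s\ge B$. Otherwise $\eps>1/B$ and $n<B^{10}$, so the alternative is empty when $\lambda/\rho_A$ is large. We sort the coordinates with $\lambda_j\ge\lambda$ into five classes. One class has at least $s/5$ members, and we show in each case that some component test rejects with probability at least $1-C/B$.

\emph{Class 1: $m^2/n\ge B^2\eps$.} Use $a^{(1)}$, with $J=(0,\infty)$, $F$ the sure event and $a_*=1/n$. Here $v\le p$ and $b\le1$. Lemma \ref{qlem}(b) gives $\Delta\ge cB^2s\eps=cB^2\sqrt{\kappa p}$, so Lemma \ref{qlem}(a) applies.

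\emph{Class 2: $\delta_0^2\ge B^2\eps$.} Use $a^{(2)}$ and $J=\{nQ\le1\}$. Let $F$ say that no other absolute value lies in $J$. Then $P(F)\ge e^{-1}$, $a_*=1$ and $v=2p$, and we conclude in the same way.

\emph{Class 3: $2^{-i}\delta_i^2\ge B^2\eps\log(en)$ for some $i$.} Use $a^{(3)}$ and $J=\{nQ\le2^i\}$. Let $F$ say that at most $2^{i+1}$ others lie in $J$, and take $a_*=2^{-i-2}$. Then $\Delta\ge cB^2\sqrt{\kappa p}\log(en)$, while $v\le Cp\log(en)$ and $b\le\log(en)$.

Consider a coordinate in none of these classes. By (\ref{facts}), $\delta_0+\sum2^{-i}\delta_i^2\le C_B\rho_A$. Lemma \ref{struct}(b) therefore gives $n\int_0^{4\mu}h^2q\ge c\lambda$. Moreover
\[
1/4<m<B\sqrt{n\eps},
\]
since $m\le1/4$ would make that integral at most $\delta_0$. Let $J_r=\{h>2^{-r}\}$ and $\nu_r=n\int_{J_r}q$ for $r\ge1$. These intervals are nested, and the nonempty ones contain $\mu$. As $h^2\le4\sum_r4^{-r}1_{J_r}$, we have $\sum_r4^{-r}\nu_r\ge2\Lambda$ with $\Lambda=c\lambda$. Put the coordinate in Class 4 if the terms with $\nu_r\ge\nu_*$ sum to at least $\Lambda$. Otherwise put it in Class 5; then the terms with $\nu_r<\nu_*$ sum to at least $\Lambda$.

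In either case one of the terms in question has $\nu_r\ge3^{r-1}\Lambda$. Write $J=J_r$, $\nu=\nu_r$ and $\delta=n\int_Jd\ge2^{-r}\nu$. Since $3^{4/3}>4$,
\begin{equation}\label{one}
\nu\ge\Lambda,\qquad \nu^{-2/3}\delta^2\ge c\Lambda^{4/3},\qquad \delta^2\ge c\Lambda^2\ge B\eps\ge B/s .
\end{equation}
Let $F_1$ say that at most $4\nu$ other absolute values lie in $J$, and at most $16m$ lie in $(0,4\mu]$. Markov's inequality gives $P(F_1)\ge1/2$. On $F_1$, a pair in $J$ has ranks at most $M$, and its entry in $a^{(4)}$ is at least $\{6\max(\nu,\nu_*)\}^{-2/3}$. For $a^{(4)}$ we have $v\le6pM\nu_*^{-1/3}$ and $b\le C\min(M^{1/3},M\nu_*^{-2/3})\le CM^{1/2}\nu_*^{-1/6}$. Therefore
\begin{equation}\label{noise}
2(B\kappa v)^{1/2}+Bb\le C_Bs\eps\sqrt M\,\nu_*^{-1/6}\le C_Bs\min(1,\eps+y^{1/4}).
\end{equation}

\emph{Class 4.} By (\ref{one}) and Lemma \ref{qlem}(b), $\Delta\ge cs\Lambda^{4/3}$ for $a^{(4)}$. By (\ref{facts}), the right side of (\ref{noise}) is at most $C_Bs\rho_A^{4/3}$. Lemma \ref{qlem}(a) applies.

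For Class 5, choose $c_B>0$ so small that $\rho_A\le c_B$ implies $y\le1$ and $\nu_*\le2$.

\emph{Class 5, when $\rho_A>c_B$.} Here $\xi\le C_B\log(2+y)\le C_B\rho_A$. Let $J'$ be the union of the $J_r$ with $\nu_r<\nu_*$. Then $n\int_{J'}q\le\nu_*$ and $n\int_{J'}h^2q\ge3\Lambda/4\ge2B\xi$. By Markov's inequality, with probability at least $1-5/B$, at most $K$ absolute values lie in $J'$ and at most $M$ lie in $(0,4\mu]$. The coordinate is exposed, and Lemma \ref{slem}(b) applies.

\emph{Class 5, when $\rho_A\le c_B$, for $\psi_R$.} Now $\nu<\nu_*\le2$, so we may take $a_*=12^{-2/3}$ for $a^{(4)}$. By (\ref{one}), $\Delta\ge cs\Lambda^2$. The right side of (\ref{noise}) is at most $C_Bs\rho_R^2$, so Lemma \ref{qlem}(a) applies.

\emph{Class 5, when $\rho_A\le c_B$, for $\psi_A$.} Use $a^{(5)}$. Let $F$ say that no other absolute value lies in $J$, and at most $16m$ lie in $(0,4\mu]$. As $\nu<2$, we have $P(F)\ge\frac34e^{-2}>1/10$. On $F$, a pair in $J$ has ranks $k,k+1\le M$ with $k\le16m+1\le20m$. By Lemma \ref{struct}(a), $t_k\le20m|J|/\mu\le160\nu$. Since $\nu\ge\Lambda\ge\rho_A$, we may take $a_*=c\nu^{-2/3}$. Hence $\Delta\ge cs\Lambda^{4/3}$ with probability at least $1-C/B$.

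It remains to bound the random quantity $v$. We claim that in every coordinate, shifted or not,
\begin{equation}\label{gap}
P\{t_k\le t,\ \min(g_k,g_{k+1})<1/2\}\le16t,\qquad t>0,\ k<n.
\end{equation}
We may take $t\le1/2$, so that $t_k\le t$ implies $Z_{k+1}/Z_k\le1+2t/k$. Where $g(x)<1/2$ we have $q(x)\le4f(x+\mu)$, and always $xf(x+\mu)\le Q(x)$. Given $Z_{k+1}=z$, the event with $g_k<1/2$ thus has probability at most
\[
\frac k{Q(z)}\int_{z/(1+2t/k)}^z\frac{4Q(x)}x\,dx\le8t .
\]
Given $Z_k=z$, the event with $g_{k+1}<1/2$ has probability at most $8t\frac{n-k}k\frac{Q(z)}{1-Q(z)}$. This has expectation $8t$, because $Q(Z_k)$ is ${\rm Beta}(k,n-k+1)$. So (\ref{gap}) holds.

By (\ref{gap}), the pairs with $\min(g_k,g_{k+1})<1/2$ contribute at most $CpM\rho_A^{-1/3}$ to $Ev$. The other pairs contribute at most $4\rho_A^{-2/3}\Delta$ to $v$. So, with probability at least $1-C/B$,
\[
\kappa v\le Bs^2\eps^2M\rho_A^{-1/3}+4\kappa\rho_A^{-2/3}\Delta
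\le C_B\big(s^2\rho_A^{8/3}+s\rho_A^{4/3}\Delta\big).
\]
Here we used $\eps^2M\le C_B\rho_A^3$ and $\kappa\le s\eps\le Cs\rho_A^2$, both from (\ref{facts}). Since $\Delta/(s\rho_A^{4/3})$ is large, $\Delta\ge2(B\kappa v)^{1/2}$, and Lemma \ref{qlem}(a) applies. \qed

\subsection*{Appendix C: Proof of Theorem \ref{thm:known}}

The lower bound is Step 1 of Appendix A. For the upper bound, assume $\lambda<2n$. In each coordinate let $\mu_0>0$ be the least solution of $nH^2(f,\mu_0)=\lambda$, and put
\[
u(x)=\Big\{1-\frac{f(x-\mu_0)}{f(x)}\Big\}1\{x<\mu_0/2\}\in[0,1],\qquad \beta=E_0u(X)^2 .
\]
By reflection about $\mu_0/2$, we have $\beta\ge\lambda/(2n)$. For $\mu\ge\mu_0$ and $x<\mu_0/2$ we have $f(x-\mu)\le f(x-\mu_0)$, so $E_0u-E_\mu u\ge\beta$.

Let $U(x)=(u(x),u(-x),u(x)^2,u(-x)^2)$ and $z_j=\|E_\mu U-E_0U\|/\beta$. Then $z_j\ge1$ if $\lambda_j\ge\lambda$, and $E_\mu\|U\|^2\le4\beta(1+z_j)$ for every $\mu$. The statistic
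\[
T_j=\frac1{n\beta}\sum_{i\ne i'}\big\langle U(X_{ij})-E_0U,\ U(X_{i'j})-E_0U\big\rangle
\]
has mean $\Delta_j=(n-1)\beta z_j^2\ge\lambda z_j^2/4$ and variance at most $C\{(1+z_j)^2+\Delta_j(1+z_j)\}$. With $\Delta=\sum\Delta_j$,
\[
{\rm Var}\Big(\sum_jT_j\Big)\le C\big(p+\Delta/\lambda+\Delta+\Delta^{3/2}\lambda^{-1/2}\big).
\]
Under $H_0$, $\Delta=0$. Under the alternative, $\Delta\ge s\lambda/4\ge C_\eta\sqrt p/4$ and $\Delta\lambda\ge C_\eta^2/4$. By Chebyshev's inequality, rejecting when $\sum T_j>s\lambda/8$ has risk at most $\eta$ for large $C_\eta$. \qed

\subsection*{Appendix D: Proof of Theorem \ref{thm:wil}}

Give the first $s$ coordinates the density $f_{w,\sigma}$, with $w=200\lambda/n$, and the shift $\sqrt\sigma$. Let the others be standard normal. By (\ref{hell}), this law lies in $\Theta(s,\lambda)$ for small $\sigma$.

Let $\sigma\to0$ with $n,p$ fixed. In each shifted coordinate, $S^{(j)}$ converges in law to a vector whose first $N_j\sim{\rm Bin}(n,w)$ entries equal $1$ and whose other entries are fair signs. We may therefore work with this limit, at a total variation cost $o(1)$.

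Replace the first $N_j$ entries by fair signs to obtain null statistics $V_j^0$. Then $V_j=Y_j+D_j$ and $V_j^0=Y_j+D_j^0$, where $|D_j|,|D_j^0|\le CN_j^2n^{-3/2}$. Given $N_j$ and $D_j^0$, the variable $Y_j$ is centred with variance at most one. Hence
\[
E\Big|\sum_j\{V_j^2-(V_j^0)^2\}\Big|\le C(s\lambda^4/n^3)^{1/2}+Cs\lambda^4/n^3=o(\sqrt p).
\]
Since ${\rm Var}_{H_0}(V_1^2)\to2$, this proves the claim for $T_{sum}$.

As $\lambda\ge\log p$, Chernoff's bound gives $\max_jN_j\le400\lambda$ with probability tending to one. Thus $\max_j|V_j-V_j^0|=o_P\{(\log p)^{-1/2}\}$. Hoeffding's inequality gives $\max_j|V_j^0|=O_P(\sqrt{\log p})$, and the claim for $T_{max}$ follows. \qed

\begin{thebibliography}{99}\small
\bibitem[Andrews and Mallows(1974)]{am} Andrews, D. F. and Mallows, C. L. (1974). Scale mixtures of normal distributions. \emph{J. R. Stat. Soc. B} 36, 99--102.
\bibitem[Arias-Castro and Wang(2013)]{acw} Arias-Castro, E. and Wang, M. (2013). Distribution-free tests for sparse heterogeneous mixtures. arXiv:1308.0346.
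\bibitem[Baraud(2002)]{baraud} Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli} 8, 577--606.
\bibitem[Batu et al.(2013)]{batu} Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D. and White, P. (2013). Testing closeness of discrete distributions. \emph{J. ACM} 60, Article 4.
\bibitem[Cai et al.(2014)]{cai} Cai, T. T., Liu, W. and Xia, Y. (2014). Two-sample test of high dimensional means under dependence. \emph{J. R. Stat. Soc. B} 76, 349--372.
\bibitem[Chhor et al.(2022)]{chhor} Chhor, J., Mukherjee, R. and Sen, S. (2022). Sparse signal detection in heteroscedastic Gaussian sequence models: sharp minimax rates. arXiv:2211.08580.
\bibitem[Collier et al.(2017)]{cct} Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Ann. Statist.} 45, 923--958.
\bibitem[Compton and Valiant(2024)]{cv24} Compton, S. and Valiant, G. (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. \emph{Proc. STOC 2024}.
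\bibitem[Compton and Valiant(2025)]{cv25} Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
\bibitem[D\"umbgen(2002)]{duembgen} D\"umbgen, L. (2002). Application of local rank tests to nonparametric regression. \emph{J. Nonparametr. Stat.} 14, 511--537.
\bibitem[Feng et al.(2022)]{feng} Feng, L., Jiang, T., Li, X. and Liu, B. (2022). Asymptotic independence of the sum and maximum of dependent random variables with applications to high-dimensional tests. arXiv:2205.01638.
\bibitem[Gayraud and Ingster(2010)]{gi} Gayraud, G. and Ingster, Y. (2010). Detection of sparse additive functions. arXiv:1011.6369.
\bibitem[Han et al.(2026)]{hss} Han, Y., Shetty, A. and Shkrob, J. (2026). An empirical Bayes perspective on heteroskedastic mean estimation. Preprint.
\bibitem[Ingster and Suslina(2003)]{is} Ingster, Y. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.
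\bibitem[Kotekal and Gao(2023)]{kg} Kotekal, S. and Gao, C. (2023). Minimax signal detection in sparse additive models. arXiv:2304.09398.
\bibitem[Liang and Yuan(2020)]{ly} Liang, Y. and Yuan, H. (2020). Learning entangled single-sample Gaussians in the subset-of-signals model. \emph{Proc. COLT 2020}.
\bibitem[McWilliams(1990)]{mcw} McWilliams, T. P. (1990). A distribution-free test for symmetry based on a runs statistic. \emph{J. Amer. Statist. Assoc.} 85, 1130--1133.
\bibitem[Ouyang et al.(2022)]{ouyang} Ouyang, Y., Liu, J., Tong, T. and Xu, W. (2022). A rank-based high-dimensional test for equality of mean vectors. \emph{Comput. Statist. Data Anal.} 173, 107495.
\bibitem[Stone(1975)]{stone} Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.} 3, 267--284.
\bibitem[Wang and Gao(2026)]{wg} Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
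\bibitem[Zhang and Feng(2024)]{zf} Zhang, Y. and Feng, L. (2024). Adaptive rank-based tests for high dimensional mean problems. arXiv:2401.00255.
\end{thebibliography}

\end{document}
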